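# A COMPLETE LOGIC FOR GNN EXPRESSIVENESS ON GRAPHS WITH AN EXCLUDED MINOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A logical characterization of a graph neural network (GNN) architecture tells us which properties a single network can decide on graphs of all sizes. Xu (2025) proposed such a characterization for all networks built from aggregation and combination, but its completeness half fails on arbitrary finite graphs. We prove a stronger form of it on every graph class that excludes a minor. For each such class there is a fixed $k$ such that every first-order formula can be rewritten with $k+1$ variables and counting quantifiers, and every aggregate-combine network, of any order, is computed exactly by a $k$-order folklore GNN of constant depth. One logic is therefore complete for all architectures from order $k$ upwards. On planar graphs $k=6$ suffices. The assumption is sharp: on a class closed under topological minors, the characterization holds for folklore GNNs of some order if and only if the class excludes a minor.

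## 1 INTRODUCTION

The expressive power of GNNs is usually measured by the pairs of graphs they separate, through the Weisfeiler-Lehman (WL) tests. This measure allows a different network for each pair. Logical expressivity asks for more, since one network must decide a property on all inputs. Barceló et al. (2020) showed that the first-order properties decided in this sense by message passing networks (MPNNs) are exactly those of graded modal logic.

Xu (2025) introduced General Aggregate-Combine Neural Networks (GACNNs) and attached a grammar of formulas to each architecture. The main theorem there (Theorem 3, extended to unbounded depth in Proposition 5) says that the grammar is sound and complete for the first-order properties that the architecture captures. Completeness does not hold in this generality. Hauke & Wałęga (2026) showed that MPNNs with global readout capture a first-order property outside two-variable counting logic, which contains their grammar. Funk & Kojelis (2026) recovered completeness for that architecture by bounding either the degree or the local aggregation. To our knowledge, no completeness theorem is known for folklore or other higher-order networks with unrestricted global aggregation.

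**Contributions.** We prove such a theorem on every class that excludes a minor, with no bound on degrees and no restriction on aggregation (Theorem 4). It gives more than the proposed characterization in two respects. The grammar of one fixed order expresses *all* first-order properties, and the networks of that order simulate *all* GACNNs, including those that no formula describes. We give explicit orders for planar graphs, bounded genus and bounded treewidth (Corollary 5). We also show that completeness fails at every order $k\ge2$ on graphs of maximum degree three (Theorem 6), which yields an exact boundary (Corollary 7).

## 2 BACKGROUND

**Notations and definitions.** A graph is a nonempty structure with finitely many unary and binary relations, representing node labels and labelled directed edges. Graphs are finite unless we say otherwise. The *underlying graph* of a relational structure joins distinct elements that occur in a common fact. Paths, degrees and minors refer to it. A class $\mathcal C$ consists of simple undirected graphs, and "on $\mathcal C$" means on all labelled graphs whose underlying graph is in $\mathcal C$. A minor-closed class is *proper* if it omits some graph. The *order* of a formula or of an output is the length of the tuples it classifies.

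**First-order logic.** FOC is first-order logic with counting quantifiers $\exists^{\ge N}$. Its fragment $C^w$ consists of the formulas whose subformulas all have at most $w$ free variables. Up to renaming, these are the formulas with $w$ variables. Two finite structures satisfy the same $C^w$ sentences iff Duplicator wins the bijective $w$-pebble game on them (Hella, 1996). The "if" direction also holds for infinite structures.

We write $A\simeq_q B$ if the tuples $A,B$ satisfy the same FOC formulas of quantifier rank at most $q$. In finite graphs and for $q\ge1$, this holds iff some bijection $\pi$ between the node sets satisfies $Ac\simeq_{q-1}B\pi(c)$ for all $c$.

**Graph neural networks.** A GACNN is a finite sequence of functions on node tuples, each of one of the forms

$$\mathrm{INIT}(\mathbf{atp}(\mathbf u)),\qquad \mathrm{COM}(\chi'(\mathbf u),\chi''(\mathbf u)),\qquad \mathrm{AGG}\{\!\{\chi'(\mathbf v)\mid \mathbf v\in\mathcal N(\mathbf u)\}\!\}.$$

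Here $\chi',\chi''$ are earlier functions, $\mathbf{atp}$ is the atomic type, and INIT, COM and AGG are arbitrary. Each relation $\mathbf v\in\mathcal N(\mathbf u)$ is first-order definable, as it must be for the grammar of Xu (2025) to produce first-order formulas.

For $k\ge2$, a *$k$-order folklore GNN* ($k$-FGNN) is a GACNN with a fixed number of layers of the form

$$\chi^{(l+1)}(\mathbf u)=\mathrm{COM}\Big(\chi^{(l)}(\mathbf u),\mathrm{AGG}\{\!\{\mathrm{COM}'(\chi^{(l)}(\mathbf u[1/z]),\dots,\chi^{(l)}(\mathbf u[k/z]))\mid z\in\mathcal V\}\!\}\Big),$$

where $\mathbf u\in\mathcal V^k$ and $\mathbf u[i/z]$ has its $i$-th entry replaced by $z$. Outputs of order $1\le j<k$ are read off by repeating the last entry. Graph-level outputs ($j=0$) use a final aggregation over $\mathcal V^k$.

## 3 LOGICAL EXPRESSIVITY ON A CLASS OF GRAPHS

### 3.1 EQUIVALENT LOGIC SETS

A network *captures* a formula on $\mathcal C$ if the two agree on all tuples in all graphs of the class. The following is Definition 2 of Xu (2025), relativized to a class.

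**Definition 1.** Fix an output order. A set $\Phi$ of formulas is the *equivalent logic set on $\mathcal C$* of a family $\mathcal X$ of networks with Boolean outputs if the following hold on $\mathcal C$.

- (a) Every formula of $\Phi$ is captured by a network of $\mathcal X$.
- (b) Every FOC formula captured by a network of $\mathcal X$ is equivalent to a formula of $\Phi$.
- (c) For each $N$, every network of $\mathcal X$ agrees with some formula of $\Phi$ on graphs with at most $N$ nodes.
- (d) $\mathcal X$ and $\Phi$ separate the same pairs of tuples.

Condition (b) is completeness. It can fail for a fixed computation graph even on forests.

**Example.** Count the neighbours of $x$, count all nodes, and test whether the counts differ by one. This captures "$x$ is adjacent to every other node". The grammar attached to this computation graph only compares each count with constants. No formula in it separates the centre of a large star from the same node after an isolated node is added. So Theorem 3 of Xu (2025) needs further hypotheses. The step that fails is Lemma 25 there, which replaces exact counts by bounded ones.

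We therefore consider families that contain networks of every depth.

### 3.2 DESCRIBING THE LOGIC OF FOLKLORE NETWORKS

The grammar attached to $k$-FGNNs generates the set $\Phi_k$ given by

$$\varphi(\mathbf u):=\mathbf{atp}(\mathbf u)\ \mid\ \neg\varphi'(\mathbf u)\ \mid\ \varphi'(\mathbf u)\wedge\varphi''(\mathbf u)\ \mid\ \exists^{\ge N}z\bigwedge_{i=1}^k\varphi_i(\mathbf u[i/z]).$$

Formulas of smaller positive order repeat the last variable. Sentences are Boolean combinations of formulas $\exists^{\ge N}\mathbf u\,\varphi(\mathbf u)$. The following facts are standard.

**Proposition 2.** *Let $k\ge2$, and fix an output order at most $k$.*

1. *$\Phi_k$ and $C^{k+1}$ translate effectively into each other.*
2. *Every formula of $\Phi_k$ is captured by a $k$-FGNN built from sums and ReLU networks.*
3. *A function that depends only on the $C^{k+1}$ formulas of rank at most $L$ satisfied by its argument is computed by a $k$-FGNN with $L$ layers.*

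## 4 ON THE EQUIVALENT LOGIC FRAGMENT OVER MINOR-CLOSED CLASSES

The required order depends on two parameters of a proper minor-closed class $\mathcal C$.

- $s$ is the least positive integer such that $K_{s+1,n}\notin\mathcal C$ for some $n$.
- $d$ is the WL dimension of $\mathcal C$ with labels on small cliques. Precisely, it is the least positive integer such that $C^{d+1}$ separates any two non-isomorphic finite structures of arity at most $\max(2,s)$ whose underlying graphs are in $\mathcal C$.

Grohe (2012) proved that for every $h$, some $C^w$ separates all non-isomorphic simple graphs without a $K_h$ minor. A routine encoding gives the following.

**Proposition 3.** *The parameter $d$ is finite for every proper minor-closed class.*

We can now state the main result.

**Theorem 4.** *Let $\mathcal C$ be a proper minor-closed class and $j$ an output order. Put $m=\max(j,s+1)$, and let*

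$$k\ \ge\ m+\max(d,s+1).$$

*Then the following hold on $\mathcal C$, for every finite set of labels.*

1. *Every FOC formula of order $j$ is equivalent to a formula of $\Phi_k$, which can be computed from it.*
2. *Every GACNN with output order $j$ computes the same function as some $k$-FGNN.*
3. *$\Phi_k$ is the equivalent logic set of every family of GACNNs that contains the $k$-FGNNs.*

In statement 2 the GACNN may use tuples of any length internally and may have arbitrary output values. The depth of the simulating network does not depend on the input graph.

*Remark.* Separation power alone does not give Theorem 4. Two variables identify every linearly ordered graph, yet no fixed number of variables expresses all first-order properties of ordered graphs (Rossman, 2008). Counting quantifiers do not change this, since the order eliminates them at the cost of one variable. Similarly, Grohe's theorem supplies one sentence for each graph, with a rank that grows with the graph.

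## 5 IMPLICATIONS

### 5.1 REGARDING FAMILIAR GRAPH CLASSES

**Corollary 5.** *For graph, node and link outputs ($j\le2$), the conclusions of Theorem 4 hold with the following orders.*

| Class | Order $k$ |
|---|---|
| Planar graphs | $6$ |
| Euler genus at most $g$ | $4g+6$ |
| Treewidth at most $t$, where $t\ge1$ | $2t+3$ |

*For statements 1 and 2, linear growth in $g$ and in $t$ is necessary.*

In particular, seven variables with counting quantifiers express every first-order property of labelled planar graphs. Each such property is decided on all planar graphs by one 6-FGNN with sum aggregation and ReLU activations.

### 5.2 THE BOUNDARY OF COMPLETENESS

Bounded degree restores completeness for MPNNs with readout (Funk & Kojelis, 2026). It does not do so for folklore networks of any order.

**Theorem 6.** *For every $k\ge2$ there is a first-order sentence, over a suitable finite set of labels, that a 2-FGNN captures on all graphs but that is not equivalent to any sentence of $\Phi_k$ on graphs of maximum degree three.*

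**Corollary 7.** *Let $\mathcal C$ be closed under topological minors. The following are equivalent, where statements 2 to 5 range over all finite label sets and all output orders $j\le2$.*

1. *$\mathcal C$ excludes some graph as a minor.*
2. *For all sufficiently large $k$, $\Phi_k$ is the equivalent logic set of $k$-FGNNs on $\mathcal C$.*
3. *For some $k\ge2$, $\Phi_k$ is the equivalent logic set of $k$-FGNNs on $\mathcal C$.*
4. *For some $k$, every FOC formula is equivalent on $\mathcal C$ to a formula of $\Phi_k$.*
5. *For some $k$, every GACNN agrees on $\mathcal C$ with a $k$-FGNN.*

## 6 LIMITATION AND CONCLUSION

**Limitation.** Our proof uses compactness and gives no explicit bound on formula size or network depth. The simulation in Theorem 4(2) uses the unrestricted functions allowed by the GACNN model. We do not claim that the constants are optimal, and we do not settle completeness below the stated order, for example for 2-FGNNs on planar graphs.

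**Conclusion.** On any class that excludes a minor, a single finite-variable logic is complete for all sufficiently strong aggregate-combine architectures, and order beyond a constant can be traded for constant depth. Among classes closed under topological minors, this happens exactly when a minor is excluded.

## A RELATED WORKS

**Expressivity of GNNs.** Completeness for MPNNs rests on a theorem of Otto (2019). Cuenca Grau et al. (2026) characterize networks whose aggregation stops counting at a threshold, and Luo & Virtema (2026) continue this line with aggregation over templates. The closest positive result with unrestricted aggregation is the bounded-degree theorem of Funk & Kojelis (2026), which concerns node-based message passing.

**WL dimension.** Bounded dimension is known for bounded treewidth (Grohe & Mariño, 1999), planar graphs (Kiefer et al., 2019; García et al., 2026), bounded genus (Grohe & Kiefer, 2019) and excluded minors (Grohe, 2012). Logarithmically many rounds suffice on planar graphs (Grohe & Kiefer, 2021). These results identify individual graphs. We use dimension bounds only as a black box.

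**Origin of the methods.** Immerman & Kozen (1989) combined pebble games with compactness to collapse the variable hierarchy on linear orders and bounded-degree trees. We follow their overall strategy. Separating a sparse infinite graph along an algebraic closure comes from the model theory of superflat graphs (Podewski & Ziegler, 1978; Ivanov, 1993). Adding edges between infinitely linked nodes is a classical device of Halin. Our distance profiles resemble the projections used in kernelization (Drange et al., 2016), and Lemma 13 is a locality argument in the style of Hella et al. (1999). The main new steps are Lemma 12, which shows that a closure defined with boundedly many variables already separates the graph, and the counting argument of Lemma 10.

## B PROOF

### B.1 PROOF OF THEOREM 4

*Proof sketch.* A sequence of counterexamples yields two infinite graphs that $k+1$ variables cannot separate. The closure of a short tuple consists of the nodes that these variables determine up to finitely many choices. Every component outside a closure has at most $s$ neighbours and has many indistinguishable copies. The bound $d$ makes corresponding closures isomorphic. We assemble these isomorphisms by a back-and-forth argument for statement 1, and by a counting argument for statement 2.

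*Proof.* We use $k\ge m+d$ and $k+1\ge m+s+2$ throughout. Tuples are identified with their sets of entries when convenient.

**Ultraproducts.** A possibly infinite graph is a *$\mathcal C$-graph* if all finite subgraphs of its underlying graph are in $\mathcal C$. By the Robertson–Seymour theorem $\mathcal C$ is decidable, so $\mathcal C$-graphs have a computable first-order axiomatization.

Let $G,H$ be ultraproducts of sequences $(G_i),(H_i)$ of $\mathcal C$-graphs over a nonprincipal ultrafilter on $\mathbb N$. We allow $H=G$. Both are $\mathcal C$-graphs by Łoś's theorem. A set or function is *internal* if it is an ultraproduct of sets or functions on the factors. Definable sets are internal.

Ultraproducts are countably saturated: countably many internal sets with the finite intersection property have a common point. This has the following consequence.

> **(Sat)** Let $P$ be an intersection of countably many internal sets. Every countable cover of $P$ by internal sets has a finite subcover. In particular, $P$ is finite or uncountable. If it is finite, it equals a finite subintersection.

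For tuples of length at most $k+1$, write $A\equiv B$ if they satisfy the same $C^{k+1}$ formulas. When all factors are finite, write $A\approx B$ if, for every $L$, the tuples $A_i,B_i$ satisfy the same $C^{k+1}$ formulas of rank at most $L$ for almost all $i$. The relation $\approx$ refines $\equiv$. Let $\sim$ stand for either relation. It passes to corresponding subtuples and has an extension property.

> **(Ext)** If $A\sim B$ and $|A|\le k$, then for every $c$ the sets $\{c':Ac'\sim Ac\}$ and $\{e:Be\sim Ac\}$ are both uncountable or have the same finite size.

Indeed, each set is the intersection of a decreasing sequence of internal sets. The $n$-th member asks for agreement with $Ac$ on the first $n$ formulas (for $\equiv$), or up to rank $n$ in the factors (for $\approx$). Since $A\sim B$, the two $n$-th members are both infinite or have the same finite size. Now apply (Sat).

**Closures.** Let $\mathrm{dist}_S(u,v)$ be the least length of a path from $u$ to $v$ with no inner node in $S$. By halving paths, $\mathrm{dist}_S(u,v)\le n$ is expressed with $|S|+3$ variables and rank $\lceil\log_2n\rceil$. Let $\partial K$ be the set of nodes outside $K$ that have a neighbour in $K$.

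For $|A|\le m$, the *class of $c$ over $A$* is $\{c':Ac'\equiv Ac\}$. Let $\mathrm{cl}(A)$ be the union of the finite classes over $A$. It contains $A$. It is countable, because each finite class is defined by a single formula. We use the following terms.

- A nonempty connected set $K$ is *loose* if $|\partial K|\le s$ and $K\cap\mathrm{cl}(\partial K)=\emptyset$.
- A *gate* is a tuple, possibly empty, that lists the boundary of a loose set without repetition.
- A countable set $D$ is *closed* if every component of $G-D$ is loose.
- A *$\sim$-match* is an isomorphism $f:D\to D'$ between the labelled subgraphs induced by closed sets of $G$ and $H$, such that $S\sim f(S)$ whenever $S$ or $f(S)$ is a gate.

We need three lemmas, which are proved below.

**Lemma 8.** *(a) If $|A|\le m$, then $\mathrm{cl}(A)$ is closed.*

*(b) Let $K$ be loose in $G$ with gate $S$, let $b\in K$, and let $S'\equiv S$ be a tuple in $H$. For every countable set $Q$ in $H$, there are a loose set $K'$ with gate $S'$ that avoids $Q$ and a node $b'\in K'$ with $Sb\equiv S'b'$.*

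By (b), a tuple equivalent to a gate is a gate. Applying (b) repeatedly with $H=G$ and $S'=S$ also gives

$$\text{any two nodes of a gate are joined by infinitely many internally disjoint paths.}\tag{1}$$

**Lemma 9.** *If $A\sim B$ and $|A|\le m$, there is a $\sim$-match $f:\mathrm{cl}(A)\to\mathrm{cl}(B)$ with $Ac\sim Bf(c)$ for all $c\in\mathrm{cl}(A)$. In particular $f(A)=B$.*

In ultraproducts of finite graphs, $A\simeq_qB$ will mean that $A_i\simeq_qB_i$ for almost all $i$.

**Lemma 10.** *Suppose all factors are finite. Let $f:D\to D'$ be an isomorphism between closed sets such that $S\simeq_qf(S)$ whenever $S$ or $f(S)$ is a gate. Then $A\simeq_qf(A)$ for every tuple $A$ in $D$, of any length.*

**Statement 1.** We first show that the $\equiv$-matches form a back-and-forth system. Let $f:D\to D'$ be a $\equiv$-match and $b\notin D$. Let $K$ be the component of $b$ in $G-D$, with gate $S$, and put $S'=f(S)$. Lemma 8(b) with $Q=D'$ gives $K'$ and $b'$. Since $\partial K'\subseteq D'$, the set $K'$ is a component of $H-D'$.

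As $|Sb|\le m$, Lemma 9 gives a match $g:\mathrm{cl}(Sb)\to\mathrm{cl}(S'b')$ with $Sbc\equiv S'b'g(c)$ for all $c$. It agrees with $f$ on $S$. A node $c$ lies in $K$ iff $c\notin S$ and $\mathrm{dist}_S(b,c)<\infty$. Hence $g$ maps $E=K\cap\mathrm{cl}(Sb)$ onto $E'=K'\cap\mathrm{cl}(S'b')$. We check that $f\cup g|_E:D\cup E\to D'\cup E'$ is a match. Each argument applies equally in $H$.

- Every component of $G-(D\cup E)$ is a component of $G-D$ or of $G-\mathrm{cl}(Sb)$. So $D\cup E$ is closed.
- Every edge between $E$ and $D$ ends in $S$. So the map is an isomorphism.
- By (1), the finite set $S$ cannot separate two nodes of a gate. So a gate inside $D\cup E$ lies in $D$ or in $E\cup S$, where the map equals $f$ or $g$.

The new match is defined at $b$. The back direction is symmetric. Thus $\equiv$-matches preserve all first-order formulas. By Lemma 9, tuples $A\equiv B$ of length $j$ therefore satisfy the same first-order formulas.

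Suppose now that a formula $\psi$ of order $j$ is not equivalent on all $\mathcal C$-graphs to any $C^{k+1}$ formula. List the $C^{k+1}$ formulas of order $j$ as $\theta_1,\theta_2,\dots$. For each $i$, $\psi$ is not a Boolean combination of $\theta_1,\dots,\theta_i$. So there are $(G_i,A_i)\models\psi$ and $(H_i,B_i)\models\neg\psi$ that agree on these $i$ formulas. In the ultraproducts $A\equiv B$, but $\psi$ separates $A$ from $B$. This is a contradiction.

The resulting equivalence follows from a computable set of axioms, so a search through first-order proofs finds the translation. Proposition 2(1) puts it in $\Phi_k$.

**Statement 2.** We prove the following claim by induction on $q$.

> There is $L$ such that, on $\mathcal C$, tuples of length at most $m$ that satisfy the same $C^{k+1}$ formulas of rank at most $L$ are $\simeq_q$-equivalent.

For $q=0$ take $L=0$. Suppose $L$ works for $q-1$. Let $S,S'$ be tuples of length at most $s$ in finite $\mathcal C$-graphs that agree in $C^{k+1}$ up to rank $L+1$. There is a bijection $\pi$ such that $Sc$ and $S'\pi(c)$ agree up to rank $L$ for all $c$. As $s+1\le m$, we get $Sc\simeq_{q-1}S'\pi(c)$, and so $S\simeq_qS'$. Consequently, in ultraproducts, $\approx$ implies $\simeq_q$ for gates.

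If the claim fails for $q$, choose a finite counterexample for each rank $i$, all with the same tuple length. The ultraproducts contain tuples with $A\approx B$ and $A\not\simeq_qB$. Lemma 9 gives a $\approx$-match sending $A$ to $B$. It satisfies the hypothesis of Lemma 10, so $A\simeq_qB$. This contradiction proves the claim.

Every GACNN is invariant under some $\simeq_q$. This is clear for INIT, and COM preserves invariance. If $\chi'$ is $\simeq_q$-invariant and $\mathcal N$ is defined with rank at most $q$, then aggregation over $p$-tuples is $\simeq_{q+p}$-invariant, by $p$ uses of the bijection property. The claim and Proposition 2(3) now give statement 2.

**Statement 3.** Condition (a) of Definition 1 is Proposition 2(2), and (b) follows from statement 1. The isomorphism type of a finite graph with a tuple is first-order definable, so it is definable in $\Phi_k$ on $\mathcal C$. Finite disjunctions of these formulas give (c). Finally, both the formulas and the networks separate exactly the non-isomorphic pairs, which gives (d). $\square$

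### B.2 PROOF OF LEMMA 8

For a connected set $K$ and $w\in K$, put $\partial_n(K,w)=\{z\in\partial K:\mathrm{dist}_{\partial K}(w,z)=n\}$. The *profile* of $(K,w)$ is the sequence $\mathrm{pr}(K,w)=(|\partial_n(K,w)|)_{n\ge1}$. We compare profiles lexicographically.

**Lemma 11.** *If $w\in K\subsetneq K'$ with $K,K'$ connected, there is $n$ such that $\partial_i(K',w)=\partial_i(K,w)$ for $i<n$ and $\partial_n(K',w)\subsetneq\partial_n(K,w)$. So if $\partial K$ is finite, then $\mathrm{pr}(K',w)<\mathrm{pr}(K,w)$.*

**Lemma 12.** *Let $|A|\le m$, let $b\notin\mathrm{cl}(A)$, and let $Q$ be countable. There is $b'$ with $Ab'\equiv Ab$ whose component $K'$ in $G-\mathrm{cl}(A)$ avoids $Q$ and has $|\partial K'|\le s$.*

*Proof of Lemma 8.* Paths can be transferred in the following sense. Suppose $Xv_0\equiv X'v_0'$ with $|X|\le k-1$, and let $v_0,\dots,v_n$ be a path. Applying (Ext) one edge at a time gives a walk $v_0',\dots,v_n'$ with $Xv_i\equiv X'v_i'$ for all $i$. By (Ext), corresponding nodes agree on membership in the closures of corresponding subtuples of $X$ and $X'$.

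(a) Let $K$ be a component of $G-\mathrm{cl}(A)$ and let $b\in K$. Take $b',K'$ from Lemma 12. Suppose $\partial K$ contains distinct nodes $z_0,\dots,z_s$. Since $m+s+2\le k+1$, (Ext) gives nodes with $Abz_0\dots z_s\equiv Ab'z_0'\dots z_s'$. Transfer a path from $z_i$ through $K$ to $b$, with $X=Ab$. The resulting walk starts at $z_i'\in\mathrm{cl}(A)$, then avoids $\mathrm{cl}(A)$, and ends at $b'$. So $\partial K'$ contains $s+1$ distinct nodes, a contradiction.

Let $S$ list $\partial K$. It remains to show that $\mathrm{cl}(S)\subseteq\mathrm{cl}(A)$. Let $c\in\mathrm{cl}(S)$. For each $c'$ with $Ac'\equiv Ac$ there is $S'$ with $Ac'S'\equiv AcS$. Only finitely many $S'$ occur, since $S\subseteq\mathrm{cl}(A)$. For each of them, only finitely many $c'$ satisfy $S'c'\equiv Sc$, by (Ext). Hence $c\in\mathrm{cl}(A)$.

(b) By (Ext) there is $b''\notin\mathrm{cl}(S')$ with $Sb\equiv S'b''$. Lemma 12 in $H$ gives $b'$ with $Sb\equiv S'b'$ whose component $K'$ in $H-\mathrm{cl}(S')$ avoids $Q$. Transferring paths from $b$ through $K$ to $S$ shows that $S'\subseteq\partial K'$. Conversely, a path from $b'$ through $K'$ to $\mathrm{cl}(S')\setminus S'$ would transfer to a walk from $b$ to $\mathrm{cl}(S)$ that avoids $S$. This is impossible because $K$ is loose. So $\partial K'=S'$, and $K'$ is loose. $\square$

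### B.3 PROOF OF LEMMA 11

Since $K'$ is connected, it meets $\partial K$. Let $n$ be least such that $K'$ meets $\partial_n(K,w)$. A path from $w$ inside $K'$ of length less than $n$ stays inside $K$. Hence $\partial_i(K',w)=\partial_i(K,w)\setminus K'$ for all $i\le n$, which proves the lemma. $\square$

### B.4 PROOF OF LEMMA 12

Take a countable elementary substructure $M$ of $G$ that contains $\mathrm{cl}(A)\cup Q$. For $w\notin M$, let $K_w$ be the component of $w$ in $G-M$.

**Step 1. Boundaries are small and inseparable.** Let $S\subseteq\partial K_w$ be finite. Choose a finite connected set $R\subseteq K_w$ that has a neighbour of every node of $S$. For any finite $F\subseteq M$, the set $R$ witnesses a first-order statement with parameters in $M$: some connected set of size $|R|$ avoids $S\cup F$ and has a neighbour of every node of $S$. So there is a witness in $M$, and by repetition there are infinitely many disjoint witnesses.

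Contracting them gives $K_{|S|,n}\in\mathcal C$ for all $n$. Hence $|\partial K_w|\le s$. The witnesses also show that no finite set $Y$ separates two nodes of $\partial K_w\setminus Y$.

**Step 2. A least profile exists.** Let $P$ be the class of $b$ over $A$. It is uncountable, so $P\setminus M\ne\emptyset$. For $w\in P\setminus M$ and $S=\partial K_w$, put

$$U_w=\{x\notin S:\ \mathrm{dist}_S(x,z)=\mathrm{dist}_S(w,z)\text{ for all }z\in S\}.$$

This set contains $w$ and is definable with parameters in $M$. So there are only countably many such sets.

If $x\in U_w$, the component of $x$ in $G-S$ has boundary $S$, and its profile at $x$ equals $\mathrm{pr}(K_w,w)$. If moreover $x\notin M$, this component contains $K_x$. Lemma 11 then gives $\mathrm{pr}(K_x,x)\ge\mathrm{pr}(K_w,w)$.

The sets $U_w$ and the singletons of $M$ cover $P$, and by (Sat) finitely many of them suffice. Therefore $\mathrm{pr}(K_w,w)$ attains a least value $p$ on $P\setminus M$. Let $b'$ attain it.

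**Step 3. The boundary of $K_{b'}$ lies in $\mathrm{cl}(A)$.** Call $(Y,w_1,w_2)$ *extremal* if $w_1,w_2\in P$ lie in different components $K_1,K_2$ of $G-Y$, with $\partial K_i=Y$ and $\mathrm{pr}(K_i,w_i)=p$ for $i=1,2$. Then $|Y|\le s$. Let $Z$ be the union of all sets $Y$ that occur in extremal triples.

The tuple $AYw_1w_2$ has length at most $k+1$. Extremality depends only on its $\equiv$-class, because it is determined by membership in $P$ and by values of $\mathrm{dist}_Y$. By (Ext), $Z$ is therefore a union of classes over $A$.

*We claim that $\partial K_{b'}\subseteq Z$.* Put $S=\partial K_{b'}$, and consider the conditions $x\in P$, $x\in U_{b'}$, and $\mathrm{dist}_S(x,b')>n$ for all $n$. The node $b'$ satisfies the formulas defining $P$ and $U_{b'}$, and these have parameters in $M$. So any finitely many of them are satisfied by some $x\in M$. Such an $x$ lies outside $K_{b'}\cup S$, so $\mathrm{dist}_S(x,b')=\infty$. By saturation some $x$ satisfies all the conditions. Then $(S,b',x)$ is extremal.

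*We claim that $Z\subseteq M$.* Suppose $(Y,w_1,w_2)$ is extremal and $y\in Y\setminus M$. By Step 1, one of the two components, say $K_1$, avoids $\partial K_y$. The set $K_1\cup\{y\}$ is connected and avoids $\partial K_y$, so it lies in $K_y$. Thus $w_1\in P\setminus M$ and $K_1\subsetneq K_y=K_{w_1}$. Lemma 11 gives $\mathrm{pr}(K_{w_1},w_1)<p$, contradicting the choice of $p$.

So $Z$ is countable. By (Sat) every class inside $Z$ is finite, which means $Z\subseteq\mathrm{cl}(A)$. Hence $K_{b'}$ has its boundary in $\mathrm{cl}(A)$ and avoids $M$. It is the required component of $G-\mathrm{cl}(A)$. $\square$

### B.5 PROOF OF LEMMA 9

Write $\mathrm{cl}(A)$ as an increasing union of sets $F_n$, each a finite union of finite classes over $A$. Let $F_n'=\{e:Be\equiv Ac\text{ for some }c\in F_n\}$. By (Ext), these sets are finite and their union is $\mathrm{cl}(B)$.

Expand the labelled subgraphs on $F_n$ and $F_n'$ to structures $\mathfrak F_n,\mathfrak F_n'$ over a common finite signature. Add unary relations recording the $\sim$-class of $Ac$, respectively $Be$. Add also one relation for each $\sim$-class of nonempty gates that occurs in either set. All arities are at most $\max(2,s)$.

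Every new edge of the underlying graph joins two nodes of a gate. By (1), these finitely many edges can be realized by internally disjoint paths of $G$ with no inner node in $F_n$. So the underlying graph of $\mathfrak F_n$ is a minor of a finite subgraph of $G$, and it belongs to $\mathcal C$. The same holds for $\mathfrak F_n'$.

In the bijective $(d+1)$-pebble game on these structures, Duplicator maintains $AU\sim BU'$ for the pebbled tuples $U,U'$. Such a position is a partial isomorphism. When a pebble is lifted we have $|AU|\le m+d\le k$, so (Ext) applies. The sets $\{c':AUc'\sim AUc\}$ for $c\in F_n$ partition $F_n$. Their counterparts over $BU'$ partition $F_n'$ and have the same sizes. Any bijection that respects this correspondence maintains the invariant.

By the definition of $d$, the structures $\mathfrak F_n$ and $\mathfrak F_n'$ are isomorphic. There are finitely many isomorphisms for each $n$. Those for $n+1$ restrict to those for $n$, because they preserve the unary relations. König's lemma gives a compatible sequence of isomorphisms, and we let $f$ be its union. Its domain and range are closed by Lemma 8(a), and the added relations give the other required properties. The empty gate is covered by $A\sim B$. $\square$

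### B.6 PROOF OF LEMMA 10

We use a composition lemma that does not increase the rank.

**Lemma 13.** *Let $T,A,B$ and $T',A',B'$ be tuples in two finite graphs, with $A,B$ disjoint from $T$. Suppose $TA\simeq_qT'A'$ and $TB\simeq_qT'B'$. If $\mathrm{dist}_T(A,B)>2^q$ and $\mathrm{dist}_{T'}(A',B')>2^q$, then $TAB\simeq_qT'A'B'$.*

*Proof of Lemma 10.* We use induction on $q$. The case $q=0$ holds because $f$ is an isomorphism. Let $q\ge1$ and $r=2^{q-1}$. By induction,

$$X\simeq_{q-1}f(X)\quad\text{for every tuple }X\text{ in }D.\tag{2}$$

Let $W$ be the disjoint union of the node sets of $G$ and $H$, and let $W^\circ=W\setminus(D\cup D')$. Whenever nodes of $D$ are used together with a node of $H$, they stand for their images under $f$.

Consider internal functions $g:W\to\mathbb Z$ with finitely many values. Call $g$ *admissible* if, for some tuple $X$ in $D$, the value $g(y)$ depends only on the $\simeq_{q-1}$-class of $Xy$. Call $g$ *balanced* if its sums over $G_i$ and over $H_i$ are equal for almost all $i$. Both properties are closed under sums and differences.

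It suffices to show that every admissible function is balanced. Indeed, if $A\not\simeq_qf(A)$, then in almost every factor some $\simeq_{q-1}$-class of tuples $Ay$ occurs a different number of times on the two sides. The indicators of these classes form an admissible function that is not balanced.

**Traces.** Let $y\in W^\circ$, and let $K$ be its component outside $D\cup D'$. Put $T=\bigcup_{i\le r}\partial_i(K,y)$, regarded as a subset of $D$, and put $\delta(z)=i$ for $z\in\partial_i(K,y)$. We call $(T,\delta)$ the *trace* of $y$, and $(|\delta^{-1}(1)|,\dots,|\delta^{-1}(r)|)$ its *weight*.

Since $|T|\le s$, there are finitely many weights. We order them lexicographically. As $T$ or $f(T)$ is part of a gate, we have $T\simeq_qf(T)$. Also $\mathrm{dist}_T(y,D\setminus T)>r$. Define

$$U(T,\delta)=\{x\in W:\ x\notin T\text{ and }\mathrm{dist}_T(x,z)=\delta(z)\text{ for all }z\in T\}.$$

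This set contains $y$ and is defined over $T$ with rank at most $q-1$. For $x\in U(T,\delta)\cap W^\circ$, compare the component of $x$ outside $D\cup D'$ with its component outside $T$. Lemma 11 gives

$$x\text{ has trace }(T,\delta)\text{, or }x\text{ has larger weight than }y.\tag{3}$$

**Eliminating weights.** Let $g$ be admissible, with tuple $X$. If $g$ vanishes on $W^\circ$, its support is internal and countable, hence finite. By (2), $g(z)=g(f(z))$ for $z\in D$, so $g$ is balanced.

Otherwise, let $\nu$ be the least weight of a node of $W^\circ$ in the support of $g$. We argue by downward induction on $\nu$. The support is covered by the singletons of $D\cup D'$ and the sets $U(T,\delta)$ for the traces occurring in it. This cover is countable, so it has a finite subcover. By (3), only finitely many traces of weight $\nu$ occur in the support.

For each such trace $(T,\delta)$, define an internal function $h$ as follows. Put $h(x)=g(y)$ if $x\in U(T,\delta)$ and there is $y\in W$ with

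$$Ty\simeq_{q-1}Tx\qquad\text{and}\qquad\mathrm{dist}_T(y,X\setminus T)>r.$$

Put $h(x)=0$ in all other cases. By (2) and Lemma 13, applied in the factors, all choices of $y$ give the same class of $Xy$. So $h$ is well defined.

The value $h(x)$ depends only on the $\simeq_{q-1}$-class of $Tx$. Thus $h$ is admissible, and it is balanced because $T\simeq_qf(T)$. On nodes with trace $(T,\delta)$ it equals $g$, as we may take $y=x$. By (3), it vanishes on all other nodes of $W^\circ$ of weight at most $\nu$.

Subtract these finitely many functions from $g$. The result is admissible and vanishes on all nodes of $W^\circ$ of weight at most $\nu$. It is balanced by induction, and therefore so is $g$. $\square$

### B.7 PROOF OF LEMMA 13

We use induction on $q$. For $q=0$ there are no equalities or edges between $A$ and $B$, or between $A'$ and $B'$, so the claim holds.

Let $q\ge1$ and $r=2^{q-1}$. Put $N_A=\{c\notin T:\mathrm{dist}_T(c,A)\le r\}$, and define $N_B,N_{A'},N_{B'}$ in the same way. On each side the two sets are disjoint, and all four are defined with rank $q-1$.

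A bijection witnessing $TA\simeq_qT'A'$ therefore maps $T$ onto $T'$ and $N_A$ onto $N_{A'}$. One witnessing $TB\simeq_qT'B'$ maps $N_B$ onto $N_{B'}$. Both preserve the $\simeq_{q-1}$-class of $Tc$ at every node $c$. By subtraction, each class occurs equally often among the remaining nodes of the two graphs. Define a bijection $c\mapsto c'$ by using the first bijection on $T\cup N_A$, the second on $N_B$, and any class-preserving bijection on the rest.

By induction $TAB\simeq_{q-1}T'A'B'$. We check that $TABc\simeq_{q-1}T'A'B'c'$ for every $c$.

- For $c\in T$ this is immediate.
- For $c\in N_A$, the tuples $Ac$ and $B$ are at distance greater than $r$, as are $A'c'$ and $B'$. The induction hypothesis applies. The case $c\in N_B$ is symmetric.
- For the remaining $c$, apply the induction hypothesis to $AB$ and $c$. $\square$

### B.8 PROOF OF PROPOSITION 2

(1) Formulas of $\Phi_k$ translate into $C^{k+1}$, since threshold counting of tuples is a Boolean combination of nested threshold counts. Conversely, we translate by induction every $C^{k+1}$ formula whose free variables lie in a list $\mathbf u$ of $k$ variables. In a formula $\exists^{\ge N}z\,\theta$, the body $\theta$ is a Boolean combination of atoms and quantified formulas, each missing at least one of the variables $\mathbf u,z$. Move those that miss $z$ outside the quantifier by a case distinction. By induction, the rest is a disjoint union of conjunctions $\bigwedge_i\varphi_i(\mathbf u[i/z])$ with $\varphi_i\in\Phi_k$. A threshold count of a disjoint union is a Boolean combination of threshold counts of its parts.

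(2) As in Barceló et al. (2020), keep one $0/1$ coordinate for each subformula. ReLU networks compute Boolean operations. A sum over $z$, followed by $x\mapsto\mathrm{ReLU}(x-N+1)-\mathrm{ReLU}(x-N)$, evaluates a quantifier.

(3) With injective functions, $L$ layers compute the colours of $L$ rounds of the folklore $k$-WL test. These determine the $C^{k+1}$ formulas of rank at most $L$ (Cai et al., 1992). Compose the output with the required function of the colour. $\square$

### B.9 PROOF OF PROPOSITION 3

Let $\rho=\max(2,s)$. Encode a structure as a simple graph with one node for each element and one for each fact. Join each fact to each of its arguments by a separate path of length two. Give every node at least two pendant leaves, whose number records its role: an element, a fact of a given relation, or a given argument position. Isomorphic encodings come from isomorphic structures.

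The encoding is a subgraph of a graph obtained from the underlying graph by clique-sums with graphs on at most $2\rho+1$ nodes. So all encodings exclude a fixed $K_h$ as a minor. By Grohe's theorem, some $C^w$ separates non-isomorphic encodings, where $w$ does not depend on the signature.

Each node of an encoding is named by a tag and at most $\rho$ elements, and adjacency is quantifier-free in these names. A winning strategy in the bijective $\rho w$-pebble game on two structures thus gives one in the $w$-pebble game on their encodings. Hence $d<\rho w$. $\square$

### B.10 PROOF OF COROLLARY 5

Graphs of Euler genus at most $g$ exclude $K_{3,2g+3}$ and include all $K_{2,n}$, so $s=2$. Structures of arity two are arc-coloured graphs. These are identified in $C^4$ when planar (Kiefer et al., 2019), and in $C^{4g+4}$ for Euler genus $g$ (Grohe & Kiefer, 2019, who work with arc-coloured graphs). So $d\le4g+3$, and $k=4g+6$ suffices.

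Graphs of treewidth at most $t$ exclude $K_{t+1,t+1}$, so $s\le t$. Relational structures of treewidth at most $t$ are identified in $C^{t+3}$ (Grohe & Mariño, 1999). So $d\le t+2$, and $k=2t+3$ suffices.

For the lower bounds, Cai et al. (1992) give non-isomorphic $C^{k+1}$-equivalent cubic graphs with $O(k)$ nodes. Their genus and treewidth are $O(k)$. A first-order sentence separates them, and so does a GACNN, but $\Phi_k$ and $k$-FGNNs do not. $\square$

### B.11 PROOF OF THEOREM 6

*Proof sketch.* We hide one bit in a marked copy of a Cai–Fürer–Immerman graph. A chain of isomorphisms carries the bit to a place where it can be read, among many similar places. Exact counting recovers the bit, and threshold counting does not.

*Proof.* The construction of Cai et al. (1992) gives connected, cubic, node-coloured graphs $X_0\not\cong X_1$ that are $C^{k+1}$-equivalent. The colour of a node determines the multiset of its neighbours' colours, and some colour occurs in this multiset exactly once. Let $n=|X_0|$. We first give a construction of degree five.

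**The sentence.** Use edge relations $E$ and $T$, the colours, a mark, and number labels $1,\dots,n$. A *slice* is a component of $E$. It is *numbered* if the number labels define a bijection between it and $\{1,\dots,n\}$. Let $\gamma$ state the following.

1. $E$ is symmetric and every slice has $n$ nodes.
2. $T$ is a colour-preserving partial injection, and $T\circ E=E\circ T$.
3. The marked nodes form one slice, which has no $T$-predecessor. Every other slice without a predecessor, and every slice without a successor, is numbered.

By 1 and 2, $T$ maps slices isomorphically onto slices. So the slices form chains and cycles of isomorphic coloured graphs. The sentence $\gamma$ can be written in $C^3$, because "in the same slice" can be replaced by "at $E$-distance at most $n$". Let $\psi$ be the first-order sentence saying that $\gamma$ holds and the marked slice is isomorphic to $X_0$ as a coloured graph.

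**A 2-FGNN captures $\psi$.** A $C^3$ formula $\alpha(x)$ says that $x$ has number 1 in a numbered slice isomorphic to $X_0$. It is a disjunction over the numberings of $X_0$, each checked one pair of numbers at a time.

Every chain has one first and one last slice, and these are isomorphic. Thus, given $\gamma$, the sentence $\psi$ holds iff the $\alpha$-nodes in last slices outnumber the $\alpha$-nodes in unmarked first slices. By Proposition 2, a 2-FGNN evaluates these $C^3$ conditions, and its readout compares the two counts.

**No $C^{k+1}$ sentence defines $\psi$.** For $i\in\{0,1\}$, let $G_i(N)$ consist of one marked chain of copies of $X_i$ and $N$ unmarked chains of each of the two types. Every chain has $N$ slices. Number only the slices that must be numbered, using a fixed numbering of each type. Then $G_0(N)\models\psi$ and $G_1(N)\models\neg\psi$.

Let $G_i(\infty)$ be the disjoint union of $R_i$ and $J$. Here $R_i$ is a one-way infinite chain of unnumbered copies of $X_i$ whose first slice is marked. The graph $J$ has countably infinitely many one-way infinite chains of each of four kinds: the type is $X_0$ or $X_1$, and the end slice, which is numbered, is first or last.

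Fix a radius and a threshold. For large $N$, each isomorphism type of rooted ball occurs equally often in $G_i(N)$ and $G_i(\infty)$, or exceeds the threshold in both. Hanf's theorem says that, for a suitable radius and threshold, this forces bounded-degree structures, finite or infinite, to agree on a given first-order sentence (Ebbinghaus & Flum, 1995). So each sentence has the same truth value in $G_i(N)$ and $G_i(\infty)$ for large $N$.

Duplicator wins the bijective $(k+1)$-pebble game on $G_0(\infty)$ and $G_1(\infty)$. She uses the identity on $J$. She projects the other pebbles to $X_0$ and $X_1$, and applies her winning bijection there to every slice of $R_0$. Hence every $C^{k+1}$ sentence agrees on $G_0(N)$ and $G_1(N)$ for large $N$.

**Degree three.** Replace each node $v$ by a path $v^1v^2v^3$, using a new edge label and labels for the three positions. Keep the old labels on $v^1$, and attach the $T$-edges of $v$ at $v^3$. Among the colours that occur once around $v$ take the least, and attach the $E$-edge to the neighbour of that colour at $v^2$. Attach the other two $E$-edges at $v^1$. All degrees are now at most three.

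Attachments depend only on colours, so the lower bound is unchanged, with Duplicator preserving superscripts. The original relations are defined on the nodes $v^1$ by $C^3$ formulas. Substitute these into $\psi$, $\gamma$ and the counted formulas, and relativize the quantifiers to nodes in position 1. The resulting sentence is still captured by a 2-FGNN on all graphs. $\square$

### B.12 PROOF OF COROLLARY 7

If $\mathcal C$ excludes a minor, it lies in a proper minor-closed class. Statements 1 and 2 of Theorem 4 pass to subclasses, and so does the derivation of statement 3. This gives conditions 2 to 5.

Otherwise, every graph of maximum degree three is a minor of a member of $\mathcal C$. A minor of maximum degree three is a topological minor, so $\mathcal C$ contains all such graphs. Since $k$-FGNNs simulate 2-FGNNs, Theorem 6 refutes conditions 2, 3 and 4. The graphs $X_0,X_1$ of Appendix B.11 refute condition 5, because some GACNN separates them and no $k$-FGNN does. $\square$
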